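# A converse to Zoutendijk's theorem and sharp global complexity bounds for nonlinear conjugate gradient methods with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study descent methods with exact line search on nonconvex functions with $L$-Lipschitz gradient and initial gap at most $\Delta$. Their analysis rests on Zoutendijk's inequality and on the bound $\|\nabla f\|^2\le 2L(f-\inf f)$. We prove a converse. Any sequence of values, gradients and descent directions that satisfies both inequalities strictly, with each gradient orthogonal to the previous direction, is produced by global line minimization on such a function. If the sequence is finite and consecutive directions never form an obtuse angle, each step can also be made the first stationary point on its ray. The step lengths are not prescribed.

Three sharp dimension-free bounds follow. First, consider methods that reproduce the linear conjugate gradient method on strictly convex quadratics, and that choose directions from the gradients together with either the iterates or the function values, but not both. Their best possible bound on $\min_{k\le N}\|\nabla f(x_k)\|^2$ is exactly $2L\Delta/(1+H_N)$, where $H_N$ is the harmonic number. Hence all of them have at least exponential complexity in $\epsilon^{-2}$, and the Fletcher-Reeves method is optimal. Second, if a conjugate gradient parameter that does not use step lengths may have relative error $\mu\|\nabla f\|^r$ with $r>0$, the optimal complexity is $(1+o(1))L\Delta\mu^{-1}\epsilon^{-(2+r)}$. Third, independent unbiased relative errors $\pm\sigma$ in the Fletcher-Reeves parameter give expected complexity $(2+O(\sigma))L\Delta\sigma^{-2}\epsilon^{-2}$ as $\epsilon\to0$, under global line minimization.

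**Keywords.** Conjugate gradient method; exact line search; Zoutendijk condition; global complexity bound.

**AMS subject classification 2020.** 90C30, 90C60, 65K05.

## 1 Introduction

We are concerned with the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ has a Lipschitz gradient and need not be convex, and with descent methods $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $H_N=\sum_{j=1}^N1/j$. The first index with $\|g_J\|\le\epsilon$ is denoted by $J$.

For steepest descent $J=O(\epsilon^{-2})$. This order is essentially sharp under exact line search [3], and no method improves on it in high dimension [2]. Liang, Wang and Zhang [12] obtained bounds for two conjugate gradient (CG) methods with the Armijo line search. For a modified Hestenes-Stiefel (MHS) method, which contains a regularization of order $\|g_k\|^r$, they proved $J=O(\epsilon^{-(2+2r)})$. For the modified Fletcher-Reeves (MFR) method of [19], their argument leads to the harmonic series and gives $J=O(a^{\epsilon^{-2}})$. They left the complexity of other CG methods as an open question.

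Polynomial bounds were later proved for methods with restart safeguards [4, 14]. Worst-case rates under exact line search were studied for strongly convex functions in [8]. On nonconvex functions, the Polak-Ribière-Polyak (PRP) and BFGS methods with exact line search may not converge at all [13, 16].

The two bounds in [12] suggest that a method pays for staying close to the linear CG method. An upper bound cannot establish this, because its proof may discard information. We show that, under exact line search, the usual proof discards no information about values, gradients and directions. For global line minimization, the complexity of any rule based on these data thus becomes a question about its recurrence alone.

Let us fix the line searches and the methods. We use the following step size rules, of which the first two are called exact.

**(G)** $\alpha_k$ is a global minimizer of $f(x_k+\alpha d_k)$ over $\alpha\ge0$.

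**(F)** $\alpha_k$ is the first positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$.

**(A)** $\alpha_k$ is the largest of $1,\rho,\rho^2,\ldots$ with $f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k$, where $\delta,\rho\in(0,1)$.

We only consider runs in which these steps exist. A CG method has the form
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1.2}$$
and the Fletcher-Reeves (FR) choice is $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Our upper bounds concern the following scheme, which uses the projection device of [5, 19].

**The weighted MFR method:**

**Step 0.** Take $x_0\in R^n$ and $\epsilon>0$. Put $k:=0$.

**Step 1.** Terminate if $\|g_k\|\le\epsilon$.

**Step 2.** Put $d_0=-g_0$. If $k\ge1$, select a weight $w_k\in R$ and put
$$d_k=-g_k+w_k\beta_k^{FR}\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\Big). \tag{1.3}$$

**Step 3.** Find $\alpha_k$ by (G), (F) or (A).

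**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 1.1** The choice $w_k\equiv1$ gives the MFR method. Under exact line search, every method (1.2) has the form (1.3) with $w_k=\beta_k/\beta_k^{FR}$.

Counterexamples have long been built by prescribing gradients and then interpolating [3, 13, 16], and interpolation theorems have been used to compute exact worst cases [9, 18]. We borrow both ideas. To our knowledge, the general converse and the sharp bounds derived from it are new.

Section 2 proves the converse. Section 3 shows that the harmonic bound is exactly optimal for a large class of methods. Section 4 treats deterministic and random perturbations of $\beta_k$. All lower bounds are for exact line searches, while the upper bounds also hold for (A) with a different constant.

## 2 A converse to Zoutendijk's theorem

In this section we determine which data a method with exact line search can observe. We work under the following assumption.

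**Assumption 1.**

(i) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

(ii) $f(x_0)-\inf f\le\Delta$.

Let $\Omega=\{x\mid f(x)\le f(x_0)\}$, and put
$$u_k=d_k/\|d_k\|,\qquad a_k=-g_k^Tu_k>0.$$
The next lemma is the classical estimate behind Zoutendijk's theorem [20].

**Lemma 2.1.** *Under Assumption 1, a descent method with (G) or (F) satisfies $g_{k+1}^Tu_k=0$ and*
$$f_k-f_{k+1}\ge\frac{a_k^2}{2L},\qquad f_k-\frac{\|g_k\|^2}{2L}\ge f_0-\Delta. \tag{2.1}$$

**Proof.** The orthogonality expresses stationarity of the step. The derivative of $t\mapsto f(x_k+tu_k)$ is at most $-a_k+Lt$. Hence both rules give $f_{k+1}\le f(x_k+a_ku_k/L)\le f_k-a_k^2/(2L)$. Also $\inf f\le f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$. □

A *formal run* is a finite or infinite sequence $f_0,g_0,u_0,f_1,g_1,u_1,\ldots$ of numbers $f_k$, nonzero vectors $g_k$ and unit vectors $u_k$ in $R^n$ such that
$$a_k=-g_k^Tu_k>0,\qquad g_{k+1}^Tu_k=0. \tag{2.2}$$
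A run of length $N$ ends with $f_N,g_N$. By (2.2), $u_k$ and $u_{k+1}$ are linearly independent. The run is *admissible* if all the inequalities (2.1) hold strictly. A function $f$ *realizes* it if there are points $x_{k+1}=x_k+\ell_ku_k$, with $\ell_k>0$, such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

For randomized methods we need several runs on one function. An *admissible tree* is a rooted tree in which every node $v$ has finitely many children and carries a pair $(f_v,g_v)$, the edges leaving a node carry distinct unit vectors, and every path from the root is an admissible formal run. A single admissible run is a special case.

**Theorem 2.1.** *For every admissible tree in $R^n$ there are a $C^\infty$ function $f$ on $R^n$ satisfying Assumption 1 and points $x_v$ that realize all its paths. If $v'$ is a child of $v$, then $x_{v'}$ is the unique global minimizer of $f$ on the line through $x_v$ and $x_{v'}$. If the tree is finite, then $\Omega$ is bounded.*

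**Proof.** Dividing the values, the gradients and $\Delta$ by $L$, we may assume $L=1$. Fix a nondecreasing $C^\infty$ function $W$ on $[0,\infty)$ with $W(z)=z^2/2$ on $[0,1]$, $|W''|\le1$, and $W$ equal to a constant $\omega$ on $[3,\infty)$. Put
$$m_v=f_v-\|g_v\|^2/2,\qquad h=f_0+2\omega\Delta,\qquad R_v=\sqrt{(h-m_v)/\omega}.$$
Admissibility gives $f_0-\Delta<m_v<f_v\le f_0$. Hence
$$\|g_v\|<\sqrt{2\Delta}\le R_v\le R:=\sqrt{2\Delta+\Delta/\omega}.$$

We place the nodes one at a time, in breadth-first order. When a node is placed, we draw through it the lines of its outgoing edges. We maintain two properties: placed nodes are more than $8R$ apart, and every drawn line is more than $8R$ away from every placed node other than the ends of its edge.

Let the edge from $v$ to $v'$ carry $u$. Put $x_{v'}=x_v+\ell u$ and let $\ell\to\infty$. The distance from $x_{v'}$ to each placed node, and to each drawn line not parallel to $u$, tends to infinity. No other edge at $v$ is parallel to $u$: the incoming direction is independent of $u$, and two descent directions cannot be opposite. So every other drawn line parallel to $u$ is more than $8R$ away from $x_v$, and hence from $x_{v'}$. The new lines through $x_{v'}$ are not parallel to $u$, so their distances from the earlier nodes also tend to infinity. A large $\ell$ therefore preserves both properties.

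Let $c_v=x_v-g_v$ and $B_v=\{x\mid\|x-c_v\|\le3R_v\}$. The ball $B_v$ lies within distance $4R$ of $x_v$, so these balls are disjoint and locally finite. Define
$$f(x)=m_v+R_v^2W(\|x-c_v\|/R_v)\ \text{ on }B_v,\qquad f(x)=h\ \text{ elsewhere.}$$
Then $f$ is $C^\infty$ and $f\ge f_0-\Delta$. The eigenvalues of its Hessian have the form $W''(z)$ or $W'(z)/z$, so they lie in $[-1,1]$. Since $\|g_v\|<R_v$, we have $f(x_v)=f_v$ and $\nabla f(x_v)=g_v$.

The line of the edge from $v$ to $v'$ meets only the balls $B_v$ and $B_{v'}$. In each of them, $f$ is least on the line only at the point nearest to the center. In $B_v$ the least value is $f_v-(g_v^Tu)^2/2$. In $B_{v'}$ it is $f_{v'}$, attained at $x_{v'}$, and this value is smaller by admissibility. Finally, $\Omega\subset\bigcup_vB_v$ because $h>f_0$. □

In this construction the line search passes over a local minimizer. To avoid this without any loss in the constant $L$, we use an extension theorem. A *jet* on a set $E\subset R^n$ is a pair of maps $F:E\to R$ and $G:E\to R^n$. For $x\ne y$ in $E$ put
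$$A=\frac{|2F(y)-2F(x)-(G(x)+G(y))^T(y-x)|}{\|x-y\|^2},\qquad B=\frac{\|G(x)-G(y)\|}{\|x-y\|},$$
and $\Gamma(x,y)=A+\sqrt{A^2+B^2}$. The quantity $\Gamma$ is subadditive in the jet.

**Lemma 2.2.** [1] *A jet is the restriction of $(f,\nabla f)$ for some $f$ with $L$-Lipschitz gradient on $R^n$ if and only if $\Gamma(x,y)\le L$ for all $x\ne y$ in $E$. In that case one may take*
$$f=\operatorname{conv}\Big(P+\frac L2\|\cdot\|^2\Big)-\frac L2\|\cdot\|^2,\qquad P(z)=\inf_{y\in E}\Big\{F(y)+G(y)^T(z-y)+\frac L2\|z-y\|^2\Big\},$$
*where conv denotes the convex envelope.*

Put $m(y)=F(y)-\|G(y)\|^2/(2L)$. The extension in Lemma 2.2 satisfies
$$f(x)\ge\inf_{y\in E}\Big\{m(y)+\frac L4\big\|x-y+G(y)/L\big\|^2\Big\}. \tag{2.3}$$
Indeed, the right side equals $M=\inf_z\{P(z)+\frac L2\|z-x\|^2\}$. Thus $M+\frac L2\|z\|^2-\frac L2\|z-x\|^2$ is an affine minorant of $P(z)+\frac L2\|z\|^2$, and we evaluate it at $z=x$. For finite $E$, an interpolant with $f\ge\min m$ appears in [9].

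We can now prove the second form of the converse.

**Theorem 2.2.** *Let an admissible formal run in $R^n$ have finite length $N\ge1$, and suppose that $u_k^Tu_{k-1}\ge0$ for $1\le k<N$. Then it is realized by a function on $R^n$ that satisfies Assumption 1 and has bounded level sets. Moreover, each step is both the step (F) and the unique step (G).*

**Proof.** The strict inequalities (2.1) remain true with some $L_0<L$ in place of $L$. After dividing the values, the gradients and $\Delta$ by $L_0$, we may assume that they hold with $1$ in place of $L$, and that $L=1+2\kappa$ with $\kappa>0$. Put $f_*=f_0-\Delta$ and
$$b_k=f_k-f_{k+1}-a_k^2/2>0,\qquad \bar f_k=f_k+\sum_{j<k}b_j,\qquad h_k=g_k+a_ku_k.$$
Then $\bar f_{k+1}=\bar f_k-a_k^2/2$, $h_k^Tu_k=0$ and $\|g_k\|^2=a_k^2+\|h_k\|^2$.

*(a) The path.* Let $p_k=\sum_{j<k}\nu^ju_j$, and let $\Pi_k$ be the orthogonal projection onto $u_k^\perp$. For $j\notin\{k,k+1\}$, the vector $\Pi_k(p_j-p_k)$ is a polynomial in $\nu$. It is not identically zero, since one of its coefficients is $\Pi_ku_{k+1}$ or $-\Pi_ku_{k-1}$. Also, every $p\in[p_j,p_{j+1}]$ with $j\ge k+2$ satisfies
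$$\Pi_k(p-p_k)=\nu^{k+1}\Pi_ku_{k+1}+O(\nu^{k+2}).$$
We can therefore fix a small $\nu>0$ with the following property.

(P) The line through $p_k$ and $p_{k+1}$ contains no other vertex, and it meets no segment $[p_j,p_{j+1}]$ with $j\ge k+2$.

We shall choose a large $R>1+\max a_k$, and then a much larger $\Lambda$. Below, $C$ denotes constants independent of $R$ and $\Lambda$, and $o(1)$ refers to $\Lambda\to\infty$ with $R$ fixed. Put $x_k=\Lambda p_k$ and $\ell_k=\Lambda\nu^k>4R$. Let $E$ be the union of the *pieces*
$$I_k=[x_k,x_{k+1}],\qquad I_k'=[x_{k+1},x_{k+1}+Ru_k],\qquad 0\le k<N.$$
By (P), pieces with no common vertex are more than $R$ apart when $\Lambda$ is large. The pieces at a vertex $x_k$ leave it in distinct directions. So points $x,y$ on two different pieces at $x_k$ satisfy
$$\|x-x_k\|+\|y-x_k\|\le C\|x-y\|. \tag{2.4}$$

*(b) The jet.* Let $\zeta_a(z)=\int_0^z\min\{t_+,a\}\,dt$, where $t_+=\max\{t,0\}$. Put $v_0=0$, $v_N=u_{N-1}$, and $v_k=\Pi_ku_{k-1}$ for $0<k<N$. Define
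$$\chi_k(\xi)=\zeta_{a_k}(u_k^T\xi)+\kappa\,\zeta_{\|g_k\|}(v_k^T\xi),\qquad \phi_k(x_k+\xi)=\bar f_k+g_k^T\xi+\chi_k(\xi),$$
where the first term of $\chi_k$ is omitted for $k=N$. The gradient of $\phi_k$ is bounded and $(1+\kappa)$-Lipschitz.

Our jet is $(F,G)=(F^1+F^2,G^1+G^2)$. Let $\lambda(t)=\min\{1,(2-t/R)_+\}$. At the point $x_k+tu_k$ of $I_k$, with $z=t/\ell_k$, set
$$\begin{aligned}
F^1&=\bar f_{k+1}+\tfrac12(a_k-t)_+^2, & G^1&=-(a_k-t)_+u_k+\lambda(t)h_k+\lambda(\ell_k-t)g_{k+1},\\
F^2&=-\sum_{j<k}b_j-b_k(3z^2-2z^3), & G^2&=-6b_k\ell_k^{-1}z(1-z)u_k.
\end{aligned}$$
On $I_k'$ set $(F^1,G^1)=(\phi_{k+1},\nabla\phi_{k+1})$ and $(F^2,G^2)=(-\sum_{j\le k}b_j,\,0)$.

Within distance $R$ of $x_k$, the jet $(F^1,G^1)$ equals $(\phi_k,\nabla\phi_k)$. On $I_k$ this follows from $v_k^Tu_k=0$. On $I_{k-1}$ both jets equal $(\bar f_k,g_k)$, because $g_k^Tu_{k-1}=0$, $u_k^Tu_{k-1}\ge0$ and $v_k^Tu_{k-1}=\|v_k\|^2>0$. In particular, the definitions agree at the vertices, and $F(x_k)=f_k$, $G(x_k)=g_k$.

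*(c) The Lipschitz constant.* We have $\|G\|\le C$ on $E$ and $|F|\le C$ on every $I_k$. Also, $F$ is $C$-Lipschitz along every $I_k'$. With (2.4) and the separation of the remaining pieces, this gives $|F(x)-F(y)|\le C(1+\|x-y\|)$ on $E$. Hence there is $D$, independent of $R$ and $\Lambda$, such that $\Gamma(x,y)\le1$ whenever $\|x-y\|\ge D$.

Now let $\|x-y\|<D$, and write $\Gamma^i$ for the value of $\Gamma(x,y)$ for the jet $(F^i,G^i)$. For large $R$, (2.4) leaves two cases.

- Both points are within distance $R$ of one vertex. Then $\Gamma^1\le1+\kappa$ by (b) and Lemma 2.2.
- Both points lie on one $I_k$ and have $t\ge a_k$. There $F^1$ is constant and $G^1\perp u_k$, so $A=0$ and $\Gamma^1=B\le C/R\le1$.

Along each piece, $G^2$ is $C\Lambda^{-2}$-Lipschitz and its tangential component is the derivative of $F^2$. Moreover, $G^2$ vanishes at the vertices. Thus $\Gamma^2\le C\Lambda^{-2}$ for points on one piece and, by (2.4), for points on two pieces with a common vertex. For large $\Lambda$ we obtain $\Gamma\le\Gamma^1+\Gamma^2\le L$.

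Let $f$ be the extension given by Lemma 2.2. It has an $L$-Lipschitz gradient and realizes the run.

*(d) The gap.* For $y=x_k+tu_k\in I_k$, the formulas in (b) and $L\ge1$ give
$$m(y)\ge\begin{cases}
f_k-\|g_k\|^2/2-o(1), & t\le2R,\\
f_{k+1}-o(1), & 2R\le t\le\ell_k-2R,\\
f_{k+1}-\|g_{k+1}\|^2/2-o(1), & t\ge\ell_k-2R.
\end{cases} \tag{2.5}$$
On $I_{k-1}'$ we have $F=f_k+\chi_k$ and $G=g_k+\nabla\chi_k$. Since $\chi_k\ge0$ has an $L$-Lipschitz gradient, $\|\nabla\chi_k\|^2\le2L\chi_k$. Also $g_k^T\nabla\chi_k\le\kappa\|g_k\|^2$, because $g_k^Tu_k<0$ and $\|v_k\|\le1$. Hence $\|G\|^2\le L(\|g_k\|^2+2\chi_k)$, that is, $m\ge f_k-\|g_k\|^2/2$ on $I_{k-1}'$.

By admissibility, $m\ge f_*$ on $E$ for large $\Lambda$. Now (2.3) shows that $f\ge f_*$ and, since $E$ is bounded, that $f(x)\to\infty$ as $\|x\|\to\infty$.

*(e) The line searches.* For $0\le t<\ell_k$, the derivative of $f(x_k+tu_k)$ is
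$$-(a_k-t)_+-6b_k\ell_k^{-1}z(1-z)<0,$$
and it vanishes at $t=\ell_k$. So $x_{k+1}$ is given by (F). On $I_k'\setminus\{x_{k+1}\}$ we have $f=f_{k+1}+\chi_{k+1}>f_{k+1}$.

It remains to treat $x=x_{k+1}+tu_k$ with $t\ge R$. We bound the expression in braces in (2.3) for each $y\in E$.

- If $y\in I_k'$ and $\|y-x_{k+1}\|\ge R/2$, then $m(y)\ge\kappa\,\zeta_{\|g_{k+1}\|}(\|v_{k+1}\|^2R/2)-C$. This exceeds $f_0$ for large $R$.
- If $y\in I_j$ with $j<k$, and $y$ is at least $2R$ from both ends of $I_j$, then $m(y)\ge f_k-o(1)$ by (2.5).
- Every other $y$ satisfies $\|x-y\|\ge R/C$. This is clear on $I_k$ and on the first half of $I_k'$. It holds on $I_{k+1}$ because $u_k$ and $u_{k+1}$ are independent. The remaining points lie on some $I_j$ with $j\ge k+2$, or within $2R$ of a vertex other than $x_{k+1}$, and for them it follows from (P) when $\Lambda$ is large. The expression is then at least $f_*+(R/C-C)_+^2/4$, which exceeds $f_0$ for large $R$.

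Hence $f(x)\ge f_k-o(1)>f_{k+1}$, and $x_{k+1}$ is the unique minimizer on the ray. □

Call a rule *length-free* if it computes a descent direction $d_k$ from $f_0,g_0,\ldots,f_k,g_k$ alone. It may use the earlier directions, which are functions of these data. The classical CG formulas and their truncations and hybrids are of this kind. A formal run *of the rule* is one in which every $u_k$ is the normalized direction chosen by the rule.

**Corollary 2.1.** *Consider a length-free rule on $R^n$ with the line search (G).*

*(i) There is a function satisfying Assumption 1, with a Lipschitz constant smaller than $L$, on which $J>N$ if and only if the rule has an admissible formal run of length $N$ with $\min_k\|g_k\|>\epsilon$. The same holds for (F) if the rule always gives $d_k^Td_{k-1}\ge0$, which for (1.2) means $\beta_k\ge0$.*

*(ii) Suppose that the rule uses only gradients. It gives $\inf_k\|g_k\|=0$ on every function that is bounded below and has a Lipschitz gradient if and only if $\sum_ka_k^2=\infty$ on each of its infinite formal runs with $0<\inf_k\|g_k\|\le\sup_k\|g_k\|<\infty$.*

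**Proof.** A finite admissible run stays admissible when $L$ is decreased slightly. So (i) follows from Lemma 2.1 and Theorems 2.1 and 2.2.

For (ii), Lemma 2.1 shows that an actual run has bounded gradients and $\sum a_k^2<\infty$. Conversely, a formal run with these two properties becomes admissible with $f_{k+1}=f_k-a_k^2$, $L=1$ and a large $\Delta$. Theorem 2.1 then realizes it. □

**Remark 2.1** We shall use the following special case. Suppose that (2.2) holds, that all $\|g_k\|$ equal $\gamma$, and that for some $c>0$
$$(1+c)\Big(\gamma^2+\sum_{k<N}a_k^2\Big)\le2L\Delta. \tag{2.6}$$
Then the values $f_0=0$ and $f_{k+1}=f_k-(1+c)a_k^2/(2L)$ make the run admissible.

**Remark 2.2** The angle condition in Theorem 2.2 cannot simply be omitted. In the plane, let $u_1$ form a small angle $\varphi$ with $-u_0$. Take gradients of norm $\gamma$ with $a_0=a_1=\gamma\sin\varphi$ and with $g_0,g_2$ close to $-g_1$. Both steps are then longer than $t=\gamma/(2L)$, so (F) forces
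$$f_0-f_2\ge f(x_1-tu_0)-f(x_1+tu_1)\ge t\gamma\sin\varphi-Lt^2\varphi.$$
This is of order $\varphi$, whereas (2.1) allows a decrease of order $\varphi^2$.

## 3 The global complexity bound for methods that reproduce linear CG

In this section we show that the harmonic series in [12] describes a whole class of methods. The upper estimate below is the argument of [12, Section 3], with weights added and constants tracked. Put
$$\bar L=L\ \text{ for (G) and (F)},\qquad \bar L=\max\Big\{\frac1{2\delta},\frac{L}{4\rho\delta(1-\delta)}\Big\}\ \text{ for (A)},$$
and define
$$\tau_0=1,\qquad \tau_k=1+w_k^2\tau_{k-1}. \tag{3.1}$$

**Lemma 3.1.** *Let Assumption 1 hold, and let the weighted MFR method perform $N$ iterations with $\|g_k\|\ge\gamma>0$ for $k<N$. Then*
$$\gamma^2\sum_{k<N}\frac1{\tau_k}+\|g_N\|^2\le2\bar L\Delta. \tag{3.2}$$

**Proof.** The two terms in (1.3) are orthogonal. Hence $g_k^Td_k=-\|g_k\|^2$, $\|d_k\|\ge\|g_k\|$ and
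$$\frac1{a_k^2}=\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac1{\|g_k\|^2}+\frac{w_k^2}{a_{k-1}^2}.$$
By induction, $a_k^2\ge\gamma^2/\tau_k$ for $k<N$.

The test in (A) accepts every $\alpha\le2(1-\delta)\|g_k\|^2/(L\|d_k\|^2)$. So (A) gives $\alpha_k\ge\min\{1,2\rho(1-\delta)/L\}\|g_k\|^2/\|d_k\|^2$. Together with Lemma 2.1, this shows that $f_k-f_{k+1}\ge a_k^2/(2\bar L)$ for all three rules. We sum these inequalities and add $f_N-\inf f\ge\|g_N\|^2/(2\bar L)$, which holds because $\bar L\ge L$. □

Call a method *CG-consistent* on $R^n$ if, with exact line search, it generates the linear CG iterates on every strictly convex quadratic and from every starting point. We say that it has *type I* if $d_k$ is a function of $(x_j,g_j)_{j\le k}$, and *type II* if $d_k$ is a function of $(f_j,g_j)_{j\le k}$. No continuity or bound on memory is required.

The classical CG methods are CG-consistent and of type I. So are the BFGS and DFP methods started from the identity matrix [15]. Both properties survive any restart test that uses only gradients and steps and is never triggered on a strictly convex quadratic.

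**Theorem 3.1.** *Let $N\ge1$, and let the line search be (G) or (F).*

*(i) Under Assumption 1, any $N$ iterations of a method (1.2) with $|\beta_k|\le\beta_k^{FR}$ satisfy*
$$\min_{0\le k\le N}\|g_k\|^2\le\frac{2L\Delta}{1+H_N}. \tag{3.3}$$

*(ii) Let $\gamma>0$, $\gamma^2<2L\Delta/(1+H_N)$ and $n\ge N+1$. There is one function on $R^n$, satisfying Assumption 1 and having bounded level sets, on which every CG-consistent method of type I or II has $\|g_k\|=\gamma$ for $0\le k\le N$.*

*(iii) Consider a method (1.2) that is CG-consistent in every dimension. Suppose that $\beta_k$ is given by a formula, independent of $n$, in $k$, the inner products of $g_k,g_{k-1},d_{k-1}$, and either $\alpha_{k-1}$ or $(f_{k-1},f_k)$. For this method, the conclusion of (ii) holds with $n=3$. For the FR method it holds with $n=2$.*

**Proof.** In (i) we have $|w_k|\le1$, so $\tau_k\le k+1$. Then (3.3) follows from (3.2) with $\gamma=\min_{k\le N}\|g_k\|$.

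For (ii), let $e_0,\ldots,e_{n-1}$ be an orthonormal basis and put
$$g_k=-\gamma e_k,\qquad d_k=\gamma(e_0+\cdots+e_k).$$
Then (2.2) holds, $a_k^2=\gamma^2/(k+1)$ and $d_k^Td_{k-1}>0$. Condition (2.6) holds for a small $c$. Theorem 2.2 gives a function $f$ and points $x_k$ that realize this run.

Next we use the classical freedom to prescribe the coefficients of a linear CG run [11]. For any positive $\hat\alpha_0,\ldots,\hat\alpha_{N-1}$, the matrix
$$T=\sum_{k<N}\hat\alpha_k^{-1}(e_k-e_{k+1})(e_k-e_{k+1})^T+\sum_{k\ge N}e_ke_k^T$$
is positive definite, and $\hat\alpha_kTd_k=g_{k+1}-g_k$ for $k<N$. Consider the quadratic
$$Q(x)=f_0+g_0^T(x-x_0)+\tfrac12(x-x_0)^TT(x-x_0).$$
On $Q$, linear CG started at $x_0$ has the gradients $g_k$, the directions $d_k$ and the step sizes $\hat\alpha_k$. Its step $k$ lowers $Q$ by $\hat\alpha_k\gamma^2/2$.

For a method of type I, take $\hat\alpha_k=\ell_k/\|d_k\|$, so that the iterates on $Q$ are the points $x_k$. For type II, take $\hat\alpha_k=2(f_k-f_{k+1})/\gamma^2$, so that the values on $Q$ are the numbers $f_k$.

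Suppose that the method has produced $x_0,\ldots,x_k$ on $f$, with $k<N$. Its input is then the same as on $Q$, so it chooses a positive multiple of $d_k$. Both (G) and (F) lead to $x_{k+1}$. This proves (ii) by induction.

For (iii), choose $g_k\in R^3$ of norm $\gamma$ orthogonal to $g_{k-1}$ and $d_{k-1}$, and put $d_0=-g_0$, $d_k=-g_k+d_{k-1}$. The inner products of $g_k,g_{k-1},d_{k-1}$ are the same as in (ii). Hence Theorem 2.2 realizes this run too. With $\hat\alpha_k$ chosen as above, the formula receives the same arguments as on $Q$, so it returns $\beta_k=1$ for $1\le k<N$. For the FR method only $g_k\perp d_{k-1}$ is needed, which is possible in the plane. □

**Corollary 3.1.** *Let $\epsilon^2<L\Delta$. Under Assumption 1, with (G) or (F) and $n\ge2$, the largest possible value of $J$ for the FR method is*
$$J^*=\min\{N\mid 1+H_N\ge2L\Delta\epsilon^{-2}\}=(1+o(1))\,e^{-1-\gamma_E}\,e^{2L\Delta/\epsilon^2}\qquad(\epsilon\to0),$$
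*where $\gamma_E$ is Euler's constant. If $n\ge J^*$, every CG-consistent method of type I or II has $J\ge J^*$ on some function satisfying Assumption 1.*

**Proof.** Apply Theorem 3.1(i) with $N=J^*$. Apply (ii) and (iii) with $N=J^*-1\ge1$ and $\gamma$ slightly larger than $\epsilon$; the planar run for FR is also a run in any $R^n$ with $n\ge2$. The asymptotic form follows from $H_N=\ln N+\gamma_E+o(1)$. □

**Remark 3.1** Other formulas can be worse. For the PRP formula $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$ in the plane, take $\|g_k\|=\gamma$, $g_k\perp d_{k-1}$ and $g_k^Tg_{k-1}\le0$. Write $a_k=\gamma\sin\varphi_k$ with $0<\varphi_k\le\pi/2$. Then $\beta_k=1+\cos\varphi_{k-1}$, which gives $\varphi_k=\varphi_{k-1}/2$. Since $\varphi_0=\pi/2$, we get $\sum a_k^2\le(3/2+\pi^2/48)\gamma^2<2\gamma^2$.

By Theorem 2.2, PRP and its nonnegative truncation [10] can therefore keep $\|g_k\|^2=2L\Delta/3$ for any prescribed number of iterations. This agrees with the observation in [7] that the theory of PRP-type methods needs a bounded level set.

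## 4 The global complexity bounds for perturbed methods

In this section we determine how the exponential bound changes when $\beta_k$ is perturbed. We begin with perturbations of order $\|g_k\|^r$, as suggested by the MHS method. Fix $\mu>0$ and $r>0$, and let $\eta(z)=\min\{1,\mu z^r\}$.

With exact line search and mutually orthogonal gradients, the classical formulas all equal $\beta_k^{FR}$. If one of them is changed by a relative amount of at most $\eta(\|g_{k-1}\|)$, then
$$\beta_k\ge\big(1-\eta(\|g_{k-1}\|)\big)\beta_k^{FR}\quad\text{whenever }g_0,\ldots,g_k\text{ are mutually orthogonal.} \tag{4.1}$$

**Theorem 4.1.** *Let $L,\Delta,\mu,r$ be fixed and let $\epsilon\to0$.*

*(i) Under Assumption 1, the weighted MFR method with $w_k=1-\eta(\|g_{k-1}\|)$ and (G), (F) or (A) has*
$$J\le(1+o(1))\,\bar L\Delta\,\mu^{-1}\epsilon^{-(2+r)}.$$

*(ii) Let $n\ge L\Delta\mu^{-1}\epsilon^{-(2+r)}$. For every length-free method (1.2) on $R^n$ satisfying (4.1), with (G) or (F), there is a function satisfying Assumption 1 and having bounded level sets on which*
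$$J\ge(1-o(1))\,L\Delta\,\mu^{-1}\epsilon^{-(2+r)}.$$

**Proof.** For (i), put $q=(1-\eta(\epsilon))^2$. For $1\le k<J$ we have $w_k^2\le q$, so $\tau_k\le1/(1-q)$ for all $k<J$. Lemma 3.1 gives $\epsilon^2(1-q)J\le2\bar L\Delta$. Since $1-q=(2+o(1))\mu\epsilon^r$, this proves (i).

For (ii), fix $\theta\in(0,1)$ and put
$$N=\lfloor\theta L\Delta\mu^{-1}\epsilon^{-(2+r)}\rfloor,\qquad \gamma=(1+\epsilon)\epsilon,\qquad q=(1-\eta(\gamma))^2.$$
Give the rule the gradients $g_k=-\gamma e_k$ and, recursively, the values of Remark 2.1 with $c=\epsilon$. Since $d_k$ lies in the span of $e_0,\ldots,e_k$, this is a formal run. By (4.1), $\beta_k\ge\sqrt q$. Hence $d_k^Td_{k-1}\ge0$ and
$$\frac{a_k^2}{\gamma^2}\le\frac1{1+q+\cdots+q^k}=1-q+\frac{q^{k+1}}{1+q+\cdots+q^k}\le1-q+\frac1{k+1}.$$
The left side of (2.6) is thus at most $(1+\epsilon)\gamma^2\big(1+(1-q)N+H_N\big)$, which tends to $2\theta L\Delta$. For small $\epsilon$, Theorem 2.2 gives a function on which $J>N$. Since $\theta<1$ is arbitrary, (ii) follows. □

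We next consider random errors of mean zero. They have no systematic damping effect on $\beta_k$, but they give $\ln\beta_k$ a negative drift, and this removes the exponential. The result is in the spirit of smoothed analysis [17], which has been applied to linear CG [6]. Here, however, the parameter of the method is perturbed and the problem is fixed.

**Theorem 4.2.** *Let $0<\sigma_0\le\sigma<1$, and run the weighted MFR method with random weights $w_k=1+\xi_k$, where $|\xi_k|\le\sigma$.*

*(i) Suppose that, conditionally on the run up to and including $g_k$, the error $\xi_k$ has mean zero and variance at least $\sigma_0^2$. Under Assumption 1, with (G), (F) or (A),*
$$\mathbb E\,J\le1+\Big(\frac{1+\sigma}{1-\sigma}\Big)^2\frac{2\bar L\Delta}{\sigma_0^2\,\epsilon^2}. \tag{4.2}$$

*(ii) Suppose that the $\xi_k$ are independent and equal to $\pm\sigma$ with equal probabilities, that the line search is (G), and that $n\ge2$. For each $\theta\in(0,1)$ there are nonrandom functions $f^\epsilon$, satisfying Assumption 1 and having bounded $\Omega$, on which*
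$$\mathbb P\Big(J>\frac{2\theta L\Delta}{|\ln(1-\sigma^2)|\,\epsilon^2}\Big)\to1\qquad(\epsilon\to0).$$

**Proof.** By (3.1), $\ln\tau_k-\ln\tau_{k-1}-2\ln w_k=\ln\frac{\tau_k}{\tau_k-1}$ for $k\ge1$. Therefore
$$\frac1{\tau_k}\le\ln\tau_k-\ln\tau_{k-1}-2\ln w_k\le\frac1{\tau_k-1}\le\frac1{(1-\sigma)^2\tau_{k-1}}. \tag{4.3}$$

For (i), sum the upper estimate over $1\le k\le\min\{N,J-1\}$. Using $\tau_k\ge\tau_0=1$ and Lemma 3.1, we get
$$\sum_{k=1}^N\mathbf 1_{\{k<J\}}(-2\ln w_k)\le\frac{2\bar L\Delta}{(1-\sigma)^2\epsilon^2}.$$
Taylor's formula gives $-2\ln w_k\ge-2\xi_k+\xi_k^2/(1+\sigma)^2$. The event $\{k<J\}$ is determined by $g_0,\ldots,g_k$. Taking expectations, we obtain
$$\frac{\sigma_0^2}{(1+\sigma)^2}\sum_{k=1}^N\mathbb P(J>k)\le\frac{2\bar L\Delta}{(1-\sigma)^2\epsilon^2}.$$
Letting $N\to\infty$ proves (4.2).

For (ii), put $\psi=|\ln(1-\sigma^2)|$, $N=\lfloor2\theta L\Delta/(\psi\epsilon^2)\rfloor$ and $\gamma=(1+\epsilon)\epsilon$. Build a tree of depth $N$ whose gradients all have norm $\gamma$. The root has one outgoing direction, $d_0=-g_0$. Every other node receives a gradient $g_k$ orthogonal to its incoming direction $d_{k-1}$. If $k<N$, its two outgoing directions are $-g_k+(1\pm\sigma)d_{k-1}$, which are not parallel. Along each path, $a_k^2=\gamma^2/\tau_k$.

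Assign values as in Remark 2.1 with $c=\epsilon$, and keep only the nodes whose path from the root satisfies (2.6). For small $\epsilon$ this leaves a finite admissible tree. Let $f^\epsilon$ be the function given by Theorem 2.1. On $f^\epsilon$, the method follows the branch selected by the errors for as long as that branch has been kept.

Put $S_j=-2\sum_{i=1}^j\ln w_i$, with $S_0=0$. Then (3.1) gives $\tau_Ne^{S_N}=\sum_{j=0}^Ne^{S_j}$. By the lower estimate in (4.3),
$$\sum_{k=1}^N\frac1{\tau_k}\le\ln\tau_N+S_N\le\ln(N+1)+\max_{j\le N}S_j.$$
The increments of $S_j$ have mean $\psi>0$. By the strong law of large numbers, the right side divided by $N$ tends to $\psi$ almost surely. Since $\gamma^2\psi N\to2\theta L\Delta<2L\Delta$, the selected branch satisfies (2.6) up to depth $N$ with probability tending to one. On this event $J\ge N+1$. □

**Remark 4.1** For errors $\pm\sigma$ and the line search (G), let $\bar J(\epsilon)$ be the supremum of $\mathbb EJ$ over the functions on $R^n$, $n\ge2$, that satisfy Assumption 1. By Theorem 4.2, the lower and upper limits of $\epsilon^2\bar J(\epsilon)$ as $\epsilon\to0$ are both $(2+O(\sigma))L\Delta/\sigma^2$ for small $\sigma$. Part (i) also applies to the MFR method with the Armijo line search, which is the setting of [12].

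## 5 Conclusions

We have shown that, up to the cases of equality, (2.1) and (2.2) are the only constraints that global line minimization places on values, gradients and directions. For finite runs without obtuse turns, the same is true of the first stationary point rule. As a consequence, the best dimension-free complexity of CG-consistent methods of type I or II under exact line search is $\Theta(a^{\epsilon^{-2}})$ with $a=e^{2L\Delta}$. Small deterministic or random changes of $\beta_k$ make the complexity polynomial, and we have found the leading constants.

Our lower bounds have three limitations.

- The steps in the constructions are long and need not satisfy a sufficient decrease condition, so we obtain no lower bound for the Armijo or Wolfe line searches.
- The level sets in the finite constructions are bounded, but their diameters are not controlled. Bounds that depend on the diameter may be better.
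- Direction rules that use both step lengths and function values are not covered. Neither is the MHS method, which is not CG-consistent and uses the step length.
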